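\documentclass{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\title{A complexity trichotomy for trembling hand perfection \\ (note)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider strategic form games with a fixed number $m\ge3$ of players, each of
whom is either unrestricted or limited to a fixed number (at least two) of pure
strategies. Deciding whether a given rational Nash equilibrium is trembling hand
perfect is in P, NP-complete or \ER-complete, according as at most one, exactly
two or at least three players are unrestricted. Hardness holds for pure
equilibria of three-player games with common 0-1 payoffs: NP-hardness when one
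player has just two strategies, and \ER-hardness when the game is symmetric.
\end{abstract}

\section{Introduction}

Whether an equilibrium is trembling hand perfect \cite{Selten} can be decided in
polynomial time in two-player games. Miltersen \cite{Miltersen} showed that with
three players the problem is NP-hard, even for a pure equilibrium. We show that
a single binary choice for the third player is enough for this jump, and we
determine what happens under all other fixed bounds on the numbers of
strategies. Games are given in strategic form with integer payoffs, and
equilibria are given with rational probabilities. As usual, $\ER\supseteq{}$NP is
the class of problems that reduce in polynomial time to the existential theory
of the reals \cite{SS}.

\begin{theorem}\label{thm:hard}
Deciding whether a given pure Nash equilibrium of a three-player game is
trembling hand perfect is
\begin{enumerate}
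\item[(a)] NP-complete for games in which one player has only two pure strategies;
\item[(b)] \ER-complete for symmetric games.
\end{enumerate}
Both statements remain true if all players have the same payoff function and it
takes only the values $0$ and $1$. They also remain true for zero-sum games with
payoffs in $\{-1,0,1,2\}$.
\end{theorem}

\begin{theorem}\label{thm:tri}
Fix $m\ge3$ and bounds $b_1,\dots,b_m\in\{2,3,\dots\}\cup\{\infty\}$, and call
Player $i$ \emph{large} if $b_i=\infty$. For $m$-player games in which Player $i$
has at most $b_i$ pure strategies, deciding whether a given, possibly mixed, Nash
equilibrium is trembling hand perfect is
\begin{enumerate}
\item[(a)] in P if at most one player is large;
\item[(b)] NP-complete if exactly two players are large;
\item[(c)] \ER-complete if at least three players are large.
\end{enumerate}
\end{theorem}

The first two upper bounds are cases of a quantitative statement: the second
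largest strategy set governs the deterministic running time, and the third
largest governs the nondeterministic one.

\begin{theorem}\label{thm:time}
Fix $m\ge3$. Let $n_1\ge n_2\ge\dots\ge n_m$ be the sizes of the strategy sets and
let $L$ be the length of the input. Perfection of a given equilibrium can be
decided in deterministic time $L^{O(n_2)}$ and in nondeterministic time
$L^{O(n_3)}$. Under the Exponential Time Hypothesis, no deterministic algorithm
runs in time $f(n_2)L^{o(n_2)}$ for a computable $f$, even for pure equilibria of
three-player games with common integer payoffs and $n_3=2$.
\end{theorem}

The closest earlier results concern games with three large players. After
\cite{Miltersen}, Hansen, Miltersen and S{\o}rensen \cite{HMS} added
\textsc{Sqrt-Sum}-hardness, and Hansen \cite{Hansen} proved that the problem is
\ER-complete for three or more players. Thus Theorem~\ref{thm:tri}(c) is due to
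Hansen, and we use his membership result without reproving it. For games with
common payoffs, Anagnostides \emph{et al.} \cite[Theorem 4.1]{ABFSTZ} recently
proved NP-hardness. Theorem~\ref{thm:hard}(b) strengthens both of the last two
hardness results. Theorem~\ref{thm:hard}(a) strengthens the theorem of
\cite{Miltersen} to the smallest possible third player. For decision problems
about unrefined Nash equilibria, \ER-hardness with 0-1 payoffs was obtained by
Bil\`o, Hansen and Mavronicolas \cite{BHM}.

Theorem~\ref{thm:hard}(a) contrasts with the minmax value, from which the earlier
reductions start. The minmax value of a player with boundedly many strategies can
be approximated to polynomially many digits in polynomial time \cite{HHMS}. Our
reduction instead makes use of the best reply conditions of all three players.
We keep from \cite{Miltersen} the device of an extra strategy $\bot$ whose
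trembles carry the witness, and from \cite{Hansen} the idea of writing polynomial
equations as bilinear conditions on two mixed strategies. The combination of a
Carath\'eodory-type argument with a decision procedure for the reals appears in
\cite{HHMS}. Encoding a clique by points in convex position in $k$ planes is an
idea used by Knauer, K\"onig and Werner \cite{KKW} for norm maximization.

Miltersen asked whether verifying perfection, or properness \cite{Myerson}, is in
NP. By \cite{Hansen}, a positive answer for all games would give $\text{NP}=\ER$.
We get a positive answer, for both concepts, for any fixed number of players of
whom at most two are large: the nondeterministic bound of Theorem~\ref{thm:time}
holds for properness too. For two-player games, verifying properness was shown to
be NP-complete by Hansen and Lund \cite{HL}. We leave open whether the exponent
in the nondeterministic bound is optimal.

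\section{Proof}

Let $S_i$ be the strategy set and $u_i$ the payoff function of Player $i$. Say that
a profile $\sigma$ \emph{sustains} $\mu$ if
\begin{equation}\label{eq:br}
u_i(\mu_i,\sigma_{-i})\ \ge\ u_i(b,\sigma_{-i})
\qquad\text{for all players $i$ and all } b\in S_i .
\end{equation}
An equilibrium $\mu$ is perfect if and only if it is a limit of fully mixed
profiles that sustain it \cite{Selten}, \cite[Theorem 2.2.5]{vanDamme}. A vector is
\emph{positive} if all its entries are strictly positive. We give the two hardness
constructions first and the algorithms afterwards.

\subsection{A player with two strategies}\label{sec:two}

We reduce from the problem of finding positive vectors $y\in\R^I$ and $z\in\R^J$
such that
\begin{equation}\label{eq:sys}
A_c\cdot y\le\alpha\cdot y\quad(c\in C),\qquad
B_r\cdot z\le\beta\cdot z\quad(r\in R),\qquad
y\cdot M^{\top}z\le y\cdot M^{\bot}z .
\end{equation}
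Here $I,J,C,R$ are finite index sets, and the vectors $A_c,\alpha,B_r,\beta$ and
the two $I\times J$ matrices $M^\top,M^\bot$ have entries in $\{0,\dots,K\}$, where
$K\ge1$. (The superscripts are labels, not transposition.) Each inequality is
homogeneous in $y$ and in $z$ separately.

\begin{lemma}\label{lem:game}
From \eqref{eq:sys} one can construct in polynomial time a three-player game in
which Player 1 has two strategies and Player 2 has at most $|I|+|R|+2$, together
with a pure equilibrium that is perfect if and only if \eqref{eq:sys} has a
positive solution. The game may be taken to have common payoffs in
$\{0,\dots,K\}$, or to be zero-sum with payoffs in $\{-K,\dots,K\}$.
\end{lemma}

\begin{proof}
Player 1 chooses $a\in\{\bot,\top\}$. Player 2 chooses a row and Player 3 a column
of the following table, which gives the common payoff.
\[
\begin{array}{c|cccc}
        & \bot     & c\in C & j\in J     & * \\ \hline
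\bot    & K        & K      & \beta_j    & K \\
r\in R  & K        & K      & B_{rj}     & K \\
i\in I  & \alpha_i & A_{ci} & M^a_{ij}   & 0 \\
{*}     & K        & K      & 0          & 0
\end{array}
\]
The profile $\mu=(\bot,\bot,\bot)$ yields the largest payoff, so it is an
equilibrium. Given a profile $\sigma$, let $y$ be the restriction of $\sigma_2$ to
$I$ and $z$ the restriction of $\sigma_3$ to $J$. The gains from playing $c$ (for
Player 3), $r$ (for Player 2) and $\top$ (for Player 1) instead of $\bot$ are
\begin{equation}\label{eq:gain}
(A_c-\alpha)\cdot y,\qquad (B_r-\beta)\cdot z,\qquad y\cdot(M^\top-M^\bot)z .
\end{equation}
So a fully mixed profile that sustains $\mu$ gives a positive solution of
\eqref{eq:sys}.

Conversely, let $(y,z)$ be a positive solution and let $\epsilon>0$ be small. Put
$\sigma_1(\top)=\epsilon$ and
\[
\sigma_2(i)=\epsilon y_i,\quad \sigma_2(r)=\epsilon,\quad
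\sigma_2(*)=\epsilon\sum_{i\in I}y_i,\qquad
\sigma_3(j)=\epsilon z_j,\quad \sigma_3(c)=\epsilon,\quad
\sigma_3(*)=\epsilon\sum_{j\in J}z_j,
\]
with the remaining probability on $\bot$. The gains \eqref{eq:gain} are at most
$0$. The gain of Player 2 from playing $i\in I$ is at most
$K(\sigma_3(J)-\sigma_3(*))=0$, and row $*$ is entrywise at most row $\bot$. The
same holds for Player 3 and the columns $j\in J$ and $*$. Hence $\sigma$ is fully
mixed and sustains $\mu$, and it tends to $\mu$ as $\epsilon\to0$.

For the zero-sum game, delete row and column $*$ and read the entries as
transfers. Player 2 pays $M^a_{ij}$ to Player 1. Player 2 pays $\alpha_i$ or
$A_{ci}$ to Player 3. Player 3 pays $\beta_j$ or $B_{rj}$ to Player 2. At the
remaining entries nothing is paid. The formulas \eqref{eq:gain} still hold.
Players 2 and 3 always get at least $0$ from $\bot$, and at most $0$ from a
strategy in $I$ or $J$. So $\sigma$ sustains $\mu$ exactly when the three kinds of
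gains in \eqref{eq:gain} are at most $0$. In particular $\mu$ is an equilibrium,
and the argument above applies.
\end{proof}

\paragraph{NP-hardness with 0-1 payoffs.}
Take a 3CNF formula with $n$ variables, and let $\Lambda$ be its set of $2n$
literals. We use unknowns $y_0,z_0$, and $y_\ell,z_{\ell,h}$ for $\ell\in\Lambda$
and $h\in\{1,2,3\}$. The inequalities are
\[
y_0\le\sum_{\ell\in c}y_\ell\quad\text{for each clause }c,\qquad
z_0\le z_{\ell,h}+z_{\neg\ell,h}\quad\text{for all }\ell,h,\qquad
\sum_{\ell,h}y_\ell z_{\ell,h}\le y_0z_0 .
\]
To both sides of each linear inequality, add those $y_\ell$ (respectively
$z_{\ell,h}$) that do not occur in it. Its right side becomes $\sum_\ell y_\ell$
(respectively $\sum_{\ell,h}z_{\ell,h}$), so the system has the form
\eqref{eq:sys} with $K=1$.

Suppose that the formula has a satisfying assignment. Put $y_0=z_0=1$. Put
$(y_\ell,z_{\ell,h})=(1,\frac1{6n})$ if $\ell$ is true and $(\frac1{6n},1)$ if
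$\ell$ is false. This is a positive solution.

Suppose instead that a positive solution is given, scaled so that $y_0=z_0=1$. For
some $h$ we have $\sum_\ell y_\ell z_{\ell,h}\le1/3$. Each variable has a literal
$\ell$ with $z_{\ell,h}\ge1/2$; choose one and make it false. A clause $c$ with only
false literals would give $\sum_{\ell\in c}y_\ell z_{\ell,h}\ge1/2$, so the
assignment is satisfying. By Lemma~\ref{lem:game}, this proves the hardness claims
in Theorem~\ref{thm:hard}(a).

\paragraph{The lower bound in Theorem~\ref{thm:time}.}
Under the Exponential Time Hypothesis, one cannot decide in time $f(k)n^{o(k)}$,
for any computable $f$, whether an $n$-vertex graph has a clique of size $k$
\cite{CHKX}. Let the vertices be $1,\dots,n$. Let $y$ consist of $y_0$ and
$p_i,q_i$ for $1\le i\le k$, and let $z$ consist of $z_0$ and $z_{i,v}$ for
$1\le i\le k$ and $1\le v\le n$. Write $F_{i,v}=q_i-2vp_i+v^2y_0$ and require
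\begin{gather*}
F_{i,v}\ge0\ \text{ for all }i,v,\qquad
F_{i,v}+F_{j,w}\ge y_0\ \text{ if $i\ne j$ and $v,w$ are equal or nonadjacent},\\
\sum_v z_{i,v}\ge z_0\ \text{ for all }i,\qquad
2\sum_{i,v}z_{i,v}F_{i,v}\le y_0z_0 .
\end{gather*}
Move all terms to the smaller side, and then add to both sides a large common
multiple of the sum of all entries of $y$, the sum of all entries of $z$, or the
product of these sums. This gives the form \eqref{eq:sys} with $K=O(n^2)$.

If $v_1,\dots,v_k$ is a clique, put $y_0=z_0=1$, $p_i=v_i$ and $q_i=v_i^2$, so that
$F_{i,v}=(v-v_i)^2$. Put $z_{i,v_i}=1$ and give all other $z_{i,v}$ the value
$1/(2kn^3)$. This is a positive solution. Conversely, take a positive solution
with $y_0=z_0=1$ and let $v_i$ minimize $F_{i,v}$ over $v$. Then
$\sum_iF_{i,v_i}\le\sum_{i,v}z_{i,v}F_{i,v}\le1/2$. As all terms are nonnegative,
the $v_i$ must be distinct and pairwise adjacent. In the game of
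Lemma~\ref{lem:game}, Player 1 has two strategies and Player 2 has at most $3k+3$,
and $L$ is polynomial in $n$. The lower bound follows.

\subsection{Symmetric games}\label{sec:sym}

It is \ER-hard to decide whether a system $\Phi$ of equations of the forms
\[ X_i=1,\qquad X_i+X_j=X_k,\qquad X_iX_j=X_k \]
in unknowns $X_1,\dots,X_n$ has a real solution. (Start from a system of polynomial
equations \cite{SS}, build its coefficients from $1$ by additions, and give every
subterm its own unknown.)

There are two difficulties. In a symmetric game, every pair of players faces the
same conditions, and these conditions cannot tell the two members of the pair
apart. And with 0-1 payoffs, a given monomial must have the same sign in all the
conditions. Steps 1 and 2 deal with the first difficulty and Step 3 with the
second. For vectors $y,z$ with the same index set, write
\[ \pr vw=y_vz_w+y_wz_v . \]
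All our conditions on $(y,z)$ will be invariant under exchanging $y$ and $z$. We say
that a triple $(x^1,x^2,x^3)$ of vectors \emph{solves} a list of such conditions if
each of the pairs $(x^1,x^2)$, $(x^1,x^3)$, $(x^2,x^3)$ satisfies all of them.

\paragraph{Step 1: real vectors.}
Use the index set $V=\{0,1,\dots,n\}\cup\{f,p\}$ and the conditions
\begin{equation}\label{eq:frame}
\pr00>\pr ff,\qquad \pr pp=-\pr00,\qquad \pr pk=0\quad(0\le k\le n).
\end{equation}
For each equation of $\Phi$ add, according to its form, the condition
\begin{equation}\label{eq:eqs}
\pr i0=\pr00,\qquad \pr i0+\pr j0=\pr k0,\qquad\text{or}\qquad \pr ij=\pr k0 .
\end{equation}
We claim that some real triple solves these conditions if and only if $\Phi$ is
solvable.

Given a solution of $\Phi$, put $X_0=1$. Let $x^1_f=1$ and let all other entries of
$x^1$ be $0$. Let
\[
x^2_k=x^3_k=X_k\quad(0\le k\le n),\qquad x^2_f=x^3_f=-\tfrac12,\qquad
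x^2_p=1,\qquad x^3_p=-1 .
\]
For a pair containing $x^1$ we have $\pr ff=-1$, and all other terms in
\eqref{eq:frame} and \eqref{eq:eqs} vanish. For $(x^2,x^3)$ we have
$\pr ff=\frac12$, $\pr pp=-2$, $\pr pk=0$ and $\pr ij=2X_iX_j$. So the triple solves
the conditions.

Conversely, take a triple that solves them. Among three real numbers, some two
have a nonnegative product, so one of the pairs $(y,z)$ has $\pr ff\ge0$. For this
pair \eqref{eq:frame} gives $y_0z_0>0$ and $y_pz_p<0$, and then $z_k=\lambda y_k$
for $0\le k\le n$, where $\lambda=-z_p/y_p>0$. Hence $\pr ij=2\lambda y_iy_j$ for
$0\le i,j\le n$, and by \eqref{eq:eqs} the numbers $X_k=y_k/y_0$ solve $\Phi$.

\paragraph{Step 2: positive vectors.}
Use the index set $U=\{o\}\cup\{v^+,v^-:v\in V\}$, and substitute
$y_v=y_{v^+}-y_{v^-}$ and $z_v=z_{v^+}-z_{v^-}$. Replace the strict inequality by
$\pr00-\pr ff-\pr oo\ge0$, and each equation by two weak inequalities. Every real
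number is a difference of positive numbers, and $\pr oo$ is positive but can be
made arbitrarily small. So $\Phi$ is solvable if and only if some triple of
positive vectors in $\R^U$ solves the resulting list $\Psi$. Each member of $\Psi$
says that a sum of at most $12$ terms $\pm\pr vw$, with $v,w\in U$, is nonnegative.

\paragraph{Step 3: fixing the signs.}
Let $T=U\times\{1,\dots,24\}$, and call the sets $\{v\}\times\{1,\dots,24\}$
\emph{groups}. For $y,z\in\R^T$ and an unordered pair $st$ of elements of $T$, which
may be equal, define
\[ \pi_{ss}=y_sz_s,\qquad \pi_{st}=y_sz_t+y_tz_s\quad(s\ne t). \]
Call the pair formed by $s=(v,a)$ and $t=(w,b)$ \emph{good} if $s=t$, or if $v\ne w$
and $a+b$ is even. Call it \emph{bad} otherwise. A \emph{test} $(N,P)$ consists of a
set $N$ of good pairs and a set $P$ of bad pairs, and stands for the condition
\[ \sum_{e\in N}\pi_e\ \ge\ \sum_{e\in P}\pi_e . \]
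The \emph{copy tests} are the conditions $\pi_{ss}+\pi_{tt}\ge\pi_{s't'}$, where
$s\ne t$ and $s'\ne t'$ all lie in one group.

\begin{lemma}\label{lem:copy}
Positive vectors $y,z\in\R^T$ satisfy all copy tests if and only if both are
constant on every group.
\end{lemma}

\begin{proof}
If both are constant on a group, its copy tests hold with equality. For the
converse, fix a group and let $0<d_1\le\dots\le d_{24}$ be its values $\pi_{ss}$. By
the inequality of arithmetic and geometric means,
$\pi_{st}\ge2\sqrt{\pi_{ss}\pi_{tt}}$ for $s\ne t$, with equality only if
$y_sz_t=y_tz_s$. One of the copy tests therefore gives
\[ d_1+d_2\ \ge\ 2\sqrt{d_{23}d_{24}}\ \ge\ 2d_{23}\ \ge\ d_1+d_2 , \]
so all the $d_a$ equal one number $d$. For $s\ne t$ in the group we now have
$2d\ge\pi_{st}\ge2d$. Thus $y_sz_t=y_tz_s$ as well as $y_sz_s=y_tz_t$. Multiplying
these equations gives $y_s=y_t$, and then $z_s=z_t$.
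\end{proof}

Identify vectors that are constant on groups with vectors in $\R^U$. For $v\ne w$,
the term $\pr vw$ equals $\pi_e$ for each of the $288$ good and $288$ bad pairs $e$
that join the groups of $v$ and $w$. The term $\pr vv$ equals $\pi_e$ for each of the
$276$ bad pairs $e$ within the group of $v$, and it equals $\pi_{ss}+\pi_{tt}$ for
any two of the $24$ good pairs within that group. So we can turn each member of
$\Psi$ into a test: represent its positive terms by good pairs and its negative
terms by bad pairs, using no pair twice. Let $\mathcal T$ consist of these tests and
the copy tests. By Lemma~\ref{lem:copy}, $\Phi$ is solvable if and only if some
triple of positive vectors in $\R^T$ solves $\mathcal T$.

\paragraph{Step 4: the game.}
Let $Z=\{\bot\}\cup\mathcal T$. Every player has the strategy set $Z\cup T$. Let
$E_\bot$ be the set of good pairs, and for a test $a=(N,P)$ let
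$E_a=(E_\bot\setminus N)\cup P$. Call a pure profile a \emph{hit} if one player plays
some $a\in Z$ and the other two play elements of $T$ that form a pair in $E_a$. The
common payoff is $1$ if the profile is a hit or if at least two players play in $Z$.
It is $0$ otherwise. This game is symmetric and can be built in polynomial time,
and $\mu=(\bot,\bot,\bot)$ is an equilibrium.

No $t\in T$ ever does better than $\bot$. Indeed, if some opponent plays in $Z$ then
$\bot$ gives $1$, and if neither does then $t$ gives $0$. Next, a test $(N,P)$ and
$\bot$ give the same payoff unless both opponents play in $T$. If $y,z$ are the
restrictions to $T$ of the opponents' mixed strategies, then $\pi_e$ is the
probability that their choices form the pair $e$. So the gain from playing $(N,P)$
instead of $\bot$ is
\[ \sum_{e\in P}\pi_e-\sum_{e\in N}\pi_e . \]
Hence a profile $\sigma$ sustains $\mu$ if and only if the restrictions of
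$\sigma_1,\sigma_2,\sigma_3$ to $T$ solve $\mathcal T$.

If $\mu$ is perfect, it follows that a positive triple solves $\mathcal T$.
Conversely, let $(x^1,x^2,x^3)$ be such a triple. Let Player $i$ put probability
$\epsilon x^i_t$ on each $t\in T$, probability $\epsilon$ on each test, and the rest
on $\bot$. The tests are homogeneous, so for small $\epsilon>0$ this fully mixed
profile sustains $\mu$. Letting $\epsilon\to0$ shows that $\mu$ is perfect.

For a symmetric zero-sum game, let the player in $Z$ receive $2$ and the other two
receive $-1$ at a hit, and let all other payoffs be $0$. Then $\mu$ is an
equilibrium, $\bot$ always gives at least $0$, and strategies in $T$ always give at
most $0$. The gain from playing a test is twice what it was before, so the same
argument applies. This proves the hardness claims in Theorem~\ref{thm:hard}(b).

\subsection{Upper bounds}\label{sec:alg}

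We use the following case of a theorem of Renegar \cite[Theorem 1.1]{Renegar}. Let
$\psi(\eta,w)$ be a Boolean formula in sign conditions on at most $D$ integer
polynomials of degree at most $D$, where $D\ge2$. Then the sentence
$\forall\eta\in\R\ \exists w\in\R^k:\psi(\eta,w)$ can be decided in time $D^{O(k)}$
times a polynomial in its length.

Number the players so that $|S_i|=n_i$. For $0<\epsilon<1$ and $\delta>0$, let
\[
\Delta_i(\epsilon,\delta)=\Big\{\sigma_i\in\R^{S_i}:\ \sum_a\sigma_i(a)=1,\quad
\sigma_i(a)\ge(1-\epsilon)\mu_i(a)+\delta\ \text{ for all }a\Big\}.
\]
Call $(\epsilon,\delta,\sigma)$ a \emph{witness} if $0<\epsilon<1$, $\delta>0$,
$\sigma_i\in\Delta_i(\epsilon,\delta)$ for all $i$, and \eqref{eq:br} holds. Every
member of $\Delta_i(\epsilon,\delta)$ is fully mixed and within $\epsilon$ of $\mu_i$
in each coordinate. Conversely, for fixed $\epsilon$, every fully mixed strategy
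close enough to $\mu_i$ lies in $\Delta_i(\epsilon,\delta)$ for all small
$\delta>0$. So $\mu$ is perfect if and only if there are witnesses with arbitrarily
small $\epsilon$.

\paragraph{The deterministic algorithm.}
Let $d=n_2+\dots+n_m=O(n_2)$. Take a witness, and fix everything in it except
$\sigma_1$. The set $\Delta_1(\epsilon,\delta)$ is the convex hull of the points
\[
v_a=(1-\epsilon)\mu_1+\delta\mathbf 1+(\epsilon-n_1\delta)e_a\qquad(a\in S_1),
\]
where $e_a$ is a unit vector. Player 1's conditions in \eqref{eq:br} do not involve
$\sigma_1$. The other conditions depend on $\sigma_1$ only through the $d$ numbers
$u_i(b,\sigma_{-i})$ with $i\ge2$ and $b\in S_i$, and these are linear in $\sigma_1$.
Apply Carath\'eodory's theorem to the image of $\Delta_1(\epsilon,\delta)$ in $\R^d$.
It shows that we can replace $\sigma_1$ by a convex combination
$\sum_{h=0}^d\lambda_hv_{a_h}$ without changing these numbers, and so still have a
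witness.

There are only $n_1^{d+1}$ tuples $(a_0,\dots,a_d)$. Thus, if $\mu$ is perfect, a
single tuple works for arbitrarily small $\epsilon$. For each tuple we decide the
following sentence: for all $\eta>0$ there are $\epsilon<\eta$, $\delta$,
$\lambda_0,\dots,\lambda_d$ and $\sigma_2,\dots,\sigma_m$ that, together with
$\sigma_1=\sum_h\lambda_hv_{a_h}$, form a witness. One of these sentences is true
if and only if $\mu$ is perfect. Each has $O(d)$ variables and $O(L)$ polynomials of
bounded degree, so the total time is $L^{O(n_2)}$.

\paragraph{The nondeterministic algorithm.}
Let $s=n_3+\dots+n_m=O(n_3)$, and collect the $s+2$ real numbers
$(\epsilon,\delta,\sigma_3,\dots,\sigma_m)$ in a vector $\theta$. Player 2's
conditions in \eqref{eq:br} do not involve $\sigma_2$, and for fixed $\theta$ they
are linear in $\sigma_1$. Let $P_1(\theta)$ be the polytope of all
$\sigma_1\in\Delta_1(\epsilon,\delta)$ that satisfy them. Likewise, let
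$P_2(\theta)$ be the polytope of all $\sigma_2\in\Delta_2(\epsilon,\delta)$ that
satisfy Player 1's conditions. The remaining conditions in \eqref{eq:br} depend
only on the $s$ numbers $u_i(b,\sigma_{-i})$ with $i\ge3$ and $b\in S_i$. For fixed
$\theta$, these are bilinear in $(\sigma_1,\sigma_2)$.

Take a witness. By Carath\'eodory's theorem in $\R^s$, with $\sigma_2$ fixed, we can
replace $\sigma_1$ by a convex combination of $s+1$ vertices of $P_1(\theta)$
without changing the $s$ numbers. With the new $\sigma_1$ fixed, we can then
replace $\sigma_2$ by a convex combination of $s+1$ vertices of $P_2(\theta)$ in the
same way. The result is still a witness.

A \emph{basis} for $P_i$ is a choice $B$ of $n_i$ of the constraints that define
$P_i(\theta)$, read as equations. Their coefficients are polynomials in $\theta$ of
degree at most $m$. Let $q_B(\theta)$ be the determinant of this linear system.
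Where $q_B(\theta)\ne0$, Cramer's rule gives its solution as
$v_B(\theta)=p_B(\theta)/q_B(\theta)$, with $p_B$ a vector of polynomials. Every
vertex of $P_i(\theta)$ is of this form. The polynomials in $p_B$ and $q_B$ have
$s+2$ variables, degree at most $mn_1$, and rational coefficients of polynomial
length. They can be computed by interpolation in time $L^{O(s)}$.

The algorithm guesses bases $B_0,\dots,B_s$ for $P_1$ and $B'_0,\dots,B'_s$ for
$P_2$, which takes polynomially many bits. It then decides the following sentence:
for all $\eta>0$ there are $\theta$ and $\lambda,\lambda'\in\R^{s+1}$ such that
$\epsilon<\eta$, all the determinants $q_{B_h}(\theta)$ and $q_{B'_h}(\theta)$ are
nonzero, and $\theta$ together with
\[
\sigma_1=\sum_{h=0}^s\lambda_hv_{B_h}(\theta),\qquad
\sigma_2=\sum_{h=0}^s\lambda'_hv_{B'_h}(\theta)
\]
forms a witness. If the sentence is true, then $\mu$ is perfect. If $\mu$ is perfect,
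then one of the finitely many guesses works for arbitrarily small $\epsilon$, and
for that guess the sentence is true.

Each condition on a witness is affine in $\sigma_1$ and in $\sigma_2$ separately. We
can therefore clear denominators by multiplying it by the square of the product
of the $2s+2$ determinants. The sentence then has $O(s)$ variables and polynomially
many polynomials of polynomial degree. It can be written down and decided in time
$L^{O(s)}$. This completes the proof of Theorem~\ref{thm:time}.

\paragraph{Properness.}
A fully mixed $\sigma$ is $\epsilon$-proper if
$u_i(a,\sigma_{-i})<u_i(b,\sigma_{-i})$ implies $\sigma_i(a)\le\epsilon\sigma_i(b)$,
and $\mu$ is proper if it is a limit of $\epsilon$-proper profiles with
$\epsilon\to0$. To verify properness, guess also a total preorder $\preceq_i$ on each
$S_i$, and replace \eqref{eq:br} by
\[
u_i(a,\sigma_{-i})\le u_i(b,\sigma_{-i})\ \text{ whenever }a\preceq_ib,\qquad
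\sigma_i(a)\le\epsilon\sigma_i(b)\ \text{ whenever }a\prec_ib .
\]
A fully mixed profile is $\epsilon$-proper exactly when it satisfies these conditions
for some choice of preorders. Define $P_1(\theta)$ by Player 2's payoff conditions
and Player 1's probability conditions, and $P_2(\theta)$ the other way around. The
conditions of the other players depend only on $\theta$ and the same $s$ numbers as
before. So the nondeterministic algorithm and its analysis carry over unchanged.

\paragraph{Completing the proofs of Theorems~\ref{thm:hard} and~\ref{thm:tri}.}
If at most one player is large then $n_2$ is bounded, and if at most two are large
then $n_3$ is bounded. Theorem~\ref{thm:time} gives membership in P and in NP,
respectively. Membership in \ER{} holds for all games with a fixed number of players
by \cite{Hansen}. Together with Sections~\ref{sec:two} and~\ref{sec:sym}, this
proves Theorem~\ref{thm:hard}. For the hardness claims in Theorem~\ref{thm:tri}, let
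three suitable players play the games of those sections and give every other
player a single strategy, which has no effect on perfection. \qed

\begin{thebibliography}{99}

\bibitem{ABFSTZ}
I.~Anagnostides, M.-F. Balcan, K.~Fragkia, T.~Sandholm, E.~Tewolde, and B.~H. Zhang.
The complexity of equilibrium refinements in potential games.
arXiv:2511.03968, version of February 2026.

\bibitem{BHM}
V.~Bil\`o, K.~A. Hansen, and M.~Mavronicolas.
Computational complexity of decision problems about Nash equilibria in win-lose
multi-player games. In \emph{Proc.\ SAGT}, 2023.

\bibitem{CHKX}
J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia.
Strong computational lower bounds via parameterized complexity.
\emph{Journal of Computer and System Sciences}, 72:1346--1367, 2006.

\bibitem{Hansen}
K.~A. Hansen.
The real computational complexity of minmax value and equilibrium refinements in
multi-player games. \emph{Theory of Computing Systems}, 63:1554--1571, 2019.

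\bibitem{HHMS}
K.~A. Hansen, T.~D. Hansen, P.~B. Miltersen, and T.~B. S{\o}rensen.
Approximability and parameterized complexity of minmax values.
In \emph{Proc.\ WINE}, 2008. arXiv:0806.4344.

\bibitem{HL}
K.~A. Hansen and T.~B. Lund.
Computational complexity of proper equilibrium. In \emph{Proc.\ EC}, 2018.

\bibitem{HMS}
K.~A. Hansen, P.~B. Miltersen, and T.~B. S{\o}rensen.
The computational complexity of trembling hand perfection and other equilibrium
refinements. In \emph{Proc.\ SAGT}, 2010.

\bibitem{KKW}
C.~Knauer, S.~K\"onig, and D.~Werner.
Fixed parameter complexity and approximability of norm maximization.
arXiv:1307.6414, 2013.

\bibitem{Miltersen}
P.~B. Miltersen.
Trembling hand perfection is NP-hard. arXiv:0812.0492, 2008.

\bibitem{Myerson}
R.~B. Myerson.
Refinements of the Nash equilibrium concept.
\emph{International Journal of Game Theory}, 7:73--80, 1978.

\bibitem{Renegar}
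J.~Renegar.
On the computational complexity and geometry of the first-order theory of the
reals, Part I. \emph{Journal of Symbolic Computation}, 13:255--299, 1992.

\bibitem{SS}
M.~Schaefer and D.~\v{S}tefankovi\v{c}.
Fixed points, Nash equilibria, and the existential theory of the reals.
\emph{Theory of Computing Systems}, 60:172--193, 2017.

\bibitem{Selten}
R.~Selten.
Reexamination of the perfectness concept for equilibrium points in extensive games.
\emph{International Journal of Game Theory}, 4:25--55, 1975.

\bibitem{vanDamme}
E.~van Damme.
\emph{Stability and Perfection of Nash Equilibria}. Springer, second edition, 1991.

\end{thebibliography}

\end{document}
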